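# Self-tuning without logarithmic loss: minimax preference-based regret under covariate shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with cone-ordered vector rewards whose context distribution changes at an unknown time, in the model of Shukla and Kumar (2025). We give an anytime policy whose regret after the change is controlled by the dissimilarity between the pooled context distribution and the target. The policy knows neither the change point, the distributions nor the margin exponent. Its bound contains no logarithm of the horizon, and it holds for a stronger regret that also charges for missing part of the Pareto front. For fixed numbers of arms and objectives, we prove lower bounds that match up to constants, both over polynomial dissimilarity families and, without a margin condition, for every individual source–target pair. For scalar rewards this closes the logarithmic gap in the self-tuning bound of Suk and Kpotufe (2021).

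## 1 Introduction

### 1.1 Background and Motivation

A treatment is judged on several criteria at once, and the acceptable treatments depend on the patient. A learner must therefore find a Pareto set of actions for each context. When the population changes, old observations remain valid, but they may lie in the wrong part of the context space.

**Example 1.** A dose-finding study recruits mostly older patients and later opens to all ages. The early data may settle the choice of dose for older patients while saying little about younger ones. A good policy explores only where information is lacking, and does so without being told that recruitment has changed.

Shukla and Kumar (2025) formalized this problem and stated a single-shift regret bound as their Theorem 1. We determine the minimax regret and show that ignorance of the shift costs only a constant factor. Their formulation needs some repairs, which we point out as they arise. In particular, the rate printed in their theorem is unattainable (Remark 4.1), so the benchmark for our rates is the scalar literature.

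### 1.2 Contributions

1. **Nonparametric contextual bandits.** Perchet and Rigollet (2013) found the minimax regret for a fixed, nearly uniform context distribution. Our policy has a tail bound at every round and context, under any sequence of context distributions (Proposition 1). Its proof takes no union bound over rounds or locations, which is why the horizon contributes no logarithm.

2. **Learning with vector rewards.** The Pareto regret of Drugan and Nowé (2013) and Turgay et al. (2018) charges only for dominated arms. The same is true of the distance of Shukla and Kumar (Lemma 1). We also control coverage of the front, as required in the identification problems of Auer et al. (2016) and Ararat and Tekin (2023). For this stronger regret and the componentwise order, our dependence on the numbers of arms and objectives is optimal for long horizons (Theorem 2).

3. **Distribution shift.** The closest result is that of Suk and Kpotufe (2021), who treat scalar Lipschitz rewards under a transfer exponent and lose a power of $\log T$. Cai, Cai and Li (2024) pointed out this gap. They attained the exact rate with offline source data, a nearly uniform target and known parameters. We close the gap in the original self-tuning model, under the weaker dissimilarity of Pathak et al. (2022) (Theorems 1 and 2). We also prove optimality for individual pairs (Theorem 3), where the gain over both earlier bounds can be polynomial (Example 2).

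Appendix A credits the techniques we borrow.

## 2 Formulation

**Notation.** There are $K\ge2$ arms and $M\ge1$ objectives. Put
$$\Lambda=\log(KM),\qquad \kappa=K\Lambda .$$
Unmarked norms are sup norms, $\mathcal X=[0,1]^d$, and $B(x,h)$ is the closed ball. The all-ones vector is $\mathbf 1$.

**Problem setup and cone order.** Arm $k$ has mean $\mu_k:\mathcal X\to[0,1]^M$. Preferences are given by a pointed polyhedral cone
$$\mathcal C=\{v:w^\top v\ge0\text{ for all }w\in\mathcal W\}$$
with $\mathbf 1$ in its interior. Normalize the finite set $\mathcal W$ by $w^\top\mathbf 1=1$, and let
$$\psi(v)=\min_{w\in\mathcal W}w^\top v,\qquad \omega=\max_{w\in\mathcal W}\|w\|_1 .$$
A vector $u'$ weakly dominates $u$ if $\psi(u'-u)\ge0$, and strictly dominates it if $\psi(u'-u)>0$. For the orthant, $\omega=1$.

**Covariate shift model.** The context $X_t\sim P_t$ is drawn independently of the past. Write $N_t=\sum_{s\le t}P_s$. In the single-shift model, $P_t=P$ for $t\le t_p$ and $P_t=Q$ afterwards. Set $\tau=T-t_p\ge1$ and $\bar P=(t_pP+\tau Q)/T$.

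**Definition 1 (Dissimilarity; Pathak et al., 2022).**
$$\rho_h(P,Q)=\int \frac{Q(dx)}{P(B(x,h))}.$$

**Reward model and noise.** Playing $k_t$ reveals $\mu_{k_t}(X_t)+\eta_t$. Given everything up to the choice of $k_t$, each coordinate satisfies $\mathbb E e^{\lambda\eta_t^{(m)}}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, where $\sigma>0$. The coordinates may be dependent.

**Policies.** After seeing $X_t$, a policy announces a nonempty set $S_t\subseteq[K]$ and plays an arm. Our policy plays uniformly from $S_t$. Our lower bounds also cover policies that play outside $S_t$.

### 2.1 Preference-based gaps, distances, and regret

**Definition 2.** For a table $\nu=(\nu_k)_{k\in A}$ of vectors and a nonempty $S\subseteq A$, let
$$\Delta_k(\nu)=\max_{l\in A}\psi(\nu_l-\nu_k),\qquad D_1(S,\nu)=\max_{k\in S}\Delta_k(\nu),$$
$$D_2(S,\nu)=\max\Big\{D_1(S,\nu),\ \max_{l\in A}\min_{k\in S}\big[-\psi(\nu_k-\nu_l)\big]\Big\}.$$

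The second term of $D_2$ is the least uniform shift after which every arm is weakly dominated by a member of $S$. For $\ell\in\{1,2\}$, the regret is
$$\mathcal R_\ell(T)=\mathbb E\sum_{t=t_p+1}^T D_\ell(S_t,\mu(X_t)).$$
Clearly $\mathcal R_1\le\mathcal R_2$. For $M=1$ they coincide, and they bound the ordinary regret whenever $k_t\in S_t$.

Shukla and Kumar use a multiplicative distance $d_p$ between Pareto sets. If the means are at least $b>0$, Lemma 1 shows that the $d_p$-distance from $S$ to the Pareto front lies between $D_1/(2\omega)$ and $D_1/b$. Thus $\mathcal R_1$ is their regret up to constants, with one qualification. Read literally, their definition first prunes the policy's support using the *true* means, so that uniform play over all arms has zero regret. We score the announced set itself, as their proof does.

### 2.2 Regularity assumptions and problem class

**Assumption 1 (Hölder continuity).** For some $\beta\in(0,1]$ and $C_\beta>0$, we have $\|\mu_k(x)-\mu_k(x')\|\le C_\beta\|x-x'\|^\beta$ for all $k,x,x'$.

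Let $g_\ell(x)$ be the smallest positive value of $D_\ell(S,\mu(x))$ over all $S$, or $\infty$ if there is none. In particular, $g_1$ is the smallest positive Pareto gap.

**Assumption 2 (Margin for $D_\ell$).** For some $\alpha\ge0$ and $C_\alpha\ge1$, we have $Q(g_\ell\le u)\le C_\alpha u^\alpha$ for all $u>0$.

For $M=1$ this is the usual margin condition. It is vacuous for $\alpha=0$, so that case covers every instance of the model that satisfies Assumption 1. The margin condition of Shukla and Kumar instead compares fronts at different contexts. Remark 4.1 shows that it need not make learning faster.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\alpha,C_\alpha,\beta,C_\beta,\sigma,\omega$. In Theorems 2 and 3 they may also depend on $d$ and on the constants in the hypotheses. They have no other dependence on $K,M,t_p,T$ or the distributions.

## 3 Proposed Policy

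The policy uses layers $j=1,2,\ldots$, and higher layers are coarser but more reliable. Each round draws a label $J_t$. Its reward can later be used by layers $1,\ldots,J_t$, while its action is governed by the layers above $J_t$.

Let $\mathcal E=\{1,\frac12,\frac14,\ldots\}$ and $a=\omega(1+2C_\beta+\sigma)$. For $\epsilon\in\mathcal E$, define
$$n_j(\epsilon)=\Big\lceil \frac{14j\Lambda}{\epsilon^2}\Big\rceil,\qquad U_{t,j}(\epsilon)=\Big\{s<t:J_s\ge j,\ \|X_s-X_t\|\le\frac{\epsilon^{1/\beta}}{j^2}\Big\}.$$
Round $t$ is *ready at $(j,\epsilon)$* if $|U_{t,j}(\epsilon)|\ge8Kn_j(\epsilon)$. Readiness is preserved when $j$ decreases or $\epsilon$ increases.

Let $\epsilon_{t,j}$ be the least $\epsilon\in\mathcal E$ for which round $t$ is ready at $(j,\epsilon)$, or $\infty$ if there is none. It is nondecreasing in $j$. Layer $j$ is *live* if $\epsilon_{t,j}<\infty$, and only finitely many layers are live.

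**Algorithm 1.** The inputs are $K,M,\mathcal C,\beta,C_\beta,\sigma$. In round $t$:

1. Observe $X_t$. Draw $J_t\in\{0,1,\ldots\}$ independently, with $\mathbb P(J_t\ge j)=2^{-j}$. Record $e_t=\epsilon_{t,J_t+1}$.
2. For each live layer $j$, write $\epsilon=\epsilon_{t,j}$ and do the following.
   - Form the sample $I_{t,j}=\{s<t:J_s\ge j,\ e_s>\epsilon,\ \|X_s-X_t\|\le2\epsilon^{1/\beta}\}$.
   - Let $A_{t,j}$ be the set of arms played at least $n_j(\epsilon)$ times in $I_{t,j}$.
   - For each such arm, average its first $n_j(\epsilon)$ rewards in $I_{t,j}$. Call the resulting table $\hat\mu^{t,j}$.
   - Form the candidate $S_{t,j}=\{k\in A_{t,j}:\Delta_k(\hat\mu^{t,j})\le8a\epsilon\}$.
3. If layer $j$ is not live, or $A_{t,j}$ is empty, set $S_{t,j}=[K]$.
4. A set $S$ *passes* live layer $j$ if $S\subseteq A_{t,j}$ and $D_2(S,\hat\mu^{t,j})\le12a\epsilon_{t,j}$. Find the least $i>J_t$ such that $S_{t,i}$ passes every live layer $j\ge i$.
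5. Announce $S_t=S_{t,i}$ and play uniformly from it.

The index in step 4 exists, since any layer above $J_t$ that is not live qualifies.

### 3.1 Policy

**Scale selection and exploration.** A round with $e_s>\epsilon$ is likely to have given a chance to every arm that matters at accuracy $\epsilon$. Only such rounds enter $I_{t,j}$. They could be scarce if the neighbors of $X_t$ were already well informed. The summable factor $j^{-2}$ lets us trace the neighbors' information back to exploration within distance $2\epsilon^{1/\beta}$ (Lemma 2). No regularity of the context distributions is needed.

**Arm selection.** No arm is eliminated permanently. Layer $j$ may be wrong with probability $4^{-j}$, however large $t$ is. Step 4 limits the resulting loss to the accuracy of the valid layers above it.

**Other insights.** An estimate depends on many earlier decisions. Requiring all of them to be correct would cost a logarithm. We require only half of them to be correct, which Markov's inequality provides at the cost of a factor 2. Those decisions were governed by strictly higher layers, whose smaller error probabilities absorb this factor (Lemma 4).

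The outcome is the following pointwise guarantee.

**Proposition 1.** Suppose Assumption 1 holds, and let $P_1,P_2,\ldots$ be arbitrary. Fix $t,j\ge1$ and $\epsilon\in\mathcal E$. For $P_t$-almost every $x$ such that
$$N_t\big(B(x,\epsilon^{1/\beta}/j^2)\big)\ge 300\,j2^j\kappa/\epsilon^2, \tag{1}$$
Algorithm 1 satisfies
$$\mathbb P\big(D_2(S_t,\mu(x))>14a\epsilon\mid X_t=x\big)\le3\cdot2^{-j}.$$

## 4 Regret Analysis

We begin with one change point.

**Theorem 1 (Single shift).** Let $\ell\in\{1,2\}$. Under Assumptions 1 and 2, for all $P,Q,t_p,T$, Algorithm 1 satisfies
$$\mathcal R_\ell(T)\lesssim\tau\,\inf_{h>0}\left\{h^{\beta(1+\alpha)}+\left(K\log(KM)\,\frac{\rho_h(\bar P,Q)}{T}\right)^{\frac{1+\alpha}{2+\alpha}}\right\}.$$
Moreover,
$$\frac{\rho_h(\bar P,Q)}T\le\min\left\{\frac{\rho_h(P,Q)}{t_p},\frac{\rho_h(Q,Q)}{\tau}\right\}. \tag{2}$$

**Discussion.** The two terms are the bias and the sampling error at scale $h$. To compare with Suk and Kpotufe (2021), take $M=\beta=1$, a target support of box dimension $d_0$, and transfer exponent $\gamma_0$. Their Corollary 1 bounds the regret by a constant times
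$$\tau\min\left\{\Big(\frac{K\log (KT)}{t_p}\Big)^{\frac{1+\alpha}{2+\alpha+d_0+\gamma_0}},\Big(\frac{K\log (KT)}{\tau}\Big)^{\frac{1+\alpha}{2+\alpha+d_0}}\right\}+K\log(KT).$$
Under their hypotheses, summing over dyadic cells gives $\rho_h(Q,Q)=O(h^{-d_0})$ and $\rho_h(P,Q)=O(h^{-d_0-\gamma_0})$. Theorem 1 therefore replaces $\log(KT)$ by $\log K$ and removes the additive term.

**Remark 4.1 (The previously stated rate).** Theorem 1 of Shukla and Kumar states, with $L=K\log(KM/\delta)$, the bound
$$O\left(\Big(\frac{L}{\max\{t_p,\tau\}}\Big)^{\frac{\alpha+1}\beta}+\Big[L\min\Big\{\frac{\rho(P,Q)}{t_p},\frac{\rho(Q,Q)}\tau\Big\}\Big]^{\frac{\alpha+1}\alpha\cdot\frac{\beta+1}\beta}\right),$$
where the scale of $\rho$ is unspecified. Take $K=2$, $M=d=\beta=\alpha=1$, $P=Q$ uniform, $t_p=T/2$ and $\delta=1/T$. The display is then polylogarithmic in $T$ at every scale $h\ge1/T$. Appendix E.3 shows that every policy has regret $\Omega(T^{2/3})$ on instances satisfying *their* margin condition. Our Theorem 1 with $\alpha=0$ attains this order.

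### 4.1 Specialized source–target families

Let $\mathcal D(\gamma,C_\gamma)$ consist of the pairs with $\rho_h(P,Q)\le C_\gamma h^{-\gamma}$ for $0<h\le1$. Shukla and Kumar print the opposite sign of the exponent but use this one in their proof. Define
$$H(y)=\min\Big\{1,\ (y/t_p)^{\frac1{\beta(2+\alpha)+\gamma}},\ (y/\tau)^{\frac1{\beta(2+\alpha)+d}}\Big\},$$
with $y/0=\infty$.

**Theorem 2 (Polynomial families).** Let $\gamma\ge d$, $C_\gamma\ge6$ and $\alpha\ge0$. Consider the instances that satisfy Assumptions 1 and 2 and have $(P,Q)\in\mathcal D(\gamma,C_\gamma)$.

(a) Algorithm 1 has $\mathcal R_\ell(T)\lesssim\tau H(\kappa)^{\beta(1+\alpha)}$ on every instance.

(b) Every policy, even one that knows $P,Q,t_p,T$, has $\mathcal R_\ell(T)\gtrsim\tau H(K)^{\beta(1+\alpha)}$ on some instance. Suppose further that $\ell=2$, $\mathcal C=\mathbb R^M_+$, $M\ge2$ and $H(\kappa)^\beta\le1/K$. Then the lower bound holds with $H(\kappa)$ in place of $H(K)$.

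(c) Suppose that $\alpha\beta<\beta+d$, and that $P(B(x,h))\ge h^\gamma/C_\gamma$ and $Q(B(x,h))\ge h^d/C_\gamma$ for all $x\in\operatorname{supp}Q$ and $h\le1$. Then Algorithm 1 has
$$\mathcal R_\ell(T)\lesssim\tau\min\Big\{(\kappa/t_p)^{\frac{\beta(1+\alpha)}{2\beta+\gamma}},\ (\kappa/\tau)^{\frac{\beta(1+\alpha)}{2\beta+d}}\Big\}.$$

**Discussion.** For fixed $K$ and $M$, parts (a) and (b) determine the minimax regret up to constants for all $t_p,T,\alpha$. Under the further conditions in (b), they also match in $K$ and $M$. Part (c) is the rate of Cai, Cai and Li (2024) for uniformly explored source data and transfer exponent $\gamma-d$. Here it is attained without knowing $t_p$ or $\gamma$.

The same policy is also optimal for individual pairs. Define
$$r(x)=\inf\{h\in(0,1]:h^{2\beta}N_T(B(x,h))\ge K\},\qquad \Phi=\int_0^1\min\{u^\alpha,Q(r^\beta\ge u)\}\,du,$$
with $\inf\emptyset=1$. For $\alpha=0$, $\Phi=\int r^\beta dQ$.

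**Theorem 3 (Individual pairs).** Fix $P,Q,t_p,T$ and $0\le\alpha<1$.

(a) Under Assumptions 1 and 2, Algorithm 1 has $\mathcal R_\ell(T)\lesssim\Lambda^{(1+\alpha)/2}\,\tau\Phi$.

(b) If $\alpha=0$, every policy has $\mathcal R_\ell(T)\gtrsim\tau\Phi$ for some rewards satisfying these assumptions. The same holds for $0<\alpha<1$ if $Q$ has a density in $[1/C_Q,C_Q]$ and $C_\alpha$ exceeds a constant depending on $d,C_Q,C_\beta,\sigma$.

**Example 2.** Shukla and Kumar experiment with a uniform target on $[0,1]$ and a power-law source. Take the source density $7x^6$, with $t_p=\tau^3$, $\beta=1$, $\alpha=0$ and $K,M$ fixed. The transfer exponent is 6, so the rates of Suk and Kpotufe and of Cai, Cai and Li are $\tau^{2/3}$ up to logarithms.

Here $N_T(B(x,h))\asymp h(\tau+\tau^3(x+h)^6)$. Hence $r(x)\asymp\min\{\tau^{-1/3},(\tau x^2)^{-1}\}$ and $\Phi\asymp\tau^{-2/3}$. The minimax regret for this pair is therefore of order $\tau^{1/3}$, and Algorithm 1 attains it.

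### 4.2 Multiple shifts

The distribution may change in every round.

**Theorem 4 (Multiple shifts).** Let $P_1,P_2,\ldots$ be arbitrary, let $\bar P_t=N_t/t$, and suppose Assumption 1 holds. In every round $t$ for which $P_t$ satisfies Assumption 2, Algorithm 1 has
$$\mathbb E\,D_\ell(S_t,\mu(X_t))\lesssim\inf_{h>0}\Big\{h^{\beta(1+\alpha)}+\big(\kappa\,\rho_h(\bar P_t,P_t)/t\big)^{\frac{1+\alpha}{2+\alpha}}\Big\}.$$

**Discussion.** The past enters our analysis only through $N_t$. The upper bounds of Theorems 1–3 therefore also hold when the first $t_p$ distributions are arbitrary and $P$ denotes their average.

## 5 Conclusion

One policy adapts to the change point, the shift and the margin at constant cost, while covering the Pareto front. It does need the smoothness and noise parameters. For $\mathcal R_1$, and in Theorem 3, our upper and lower bounds differ by a factor of at most order $\log(KM)$, which we have not removed.

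# Appendix

## A Related Work

1. **Contextual bandits.** Choosing a scale from local context counts and playing uniformly among plausible arms follows Suk and Kpotufe (2021). Geometrically sampled layers, with slower layers overruling faster ones, were used by Lykouris et al. (2018) against corruption. Step 4 is a form of Lepski's method (Lepski et al., 1997). Liu et al. (2024) study high-probability guarantees for individual rounds.

2. **Multi-objective learning.** The two terms of $D_2$ adapt the gaps of Auer et al. (2016) and the success condition of Ararat and Tekin (2023). The testing arguments in Lemma 5 are the standard Pinsker, Fano and second-moment methods.

3. **Covariate shift.** The exponents in Theorem 2(a) appear for classification in Galbraith and Kpotufe (2023), whose adaptive procedure loses logarithms. The radius $r$ is an analog of the local regression rate of Schmidt-Hieber and Zamolodtchikov (2022). Gains from pooling source and target samples in regression are studied there and by Zamolodtchikov (2026). Our hard distributions follow the pattern of Audibert and Tsybakov (2007) and Kpotufe and Martinet (2018).

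## B Properties of the Pareto distances

For a positive vector $u$ and a finite set $Z$, let $\Delta^\times(u,Z)$ be the infimum of $\|\log\varepsilon\|$ over those $\varepsilon\in[1,\infty)^M$ for which no element of $Z$ strictly dominates the coordinatewise product $u\odot\varepsilon$. The distance of Shukla and Kumar is
$$d_p(Z,Z')=\max\Big\{\max_{u\in Z}\Delta^\times(u,Z'),\ \max_{u\in Z'}\Delta^\times(u,Z)\Big\}.$$

**Lemma 1.**

(i) If two tables on the same arms satisfy $\omega\max_k\|\nu_k-\nu'_k\|\le y$, then their gaps and their values of $D_2$ differ by at most $2y$.

(ii) If $A$ contains every arm of gap zero, then restricting $\nu$ to $A$ changes neither $\Delta_k$ for $k\in A$ nor $D_2(S,\cdot)$ for $S\subseteq A$. Also $D_2(A,\nu)=D_1(A,\nu)$.

(iii) If all $\nu_k\in[b,1]^M$ with $b>0$, and $\mathcal P^*$ is the Pareto front of $\nu$, then
$$\frac{D_1(S,\nu)}{2\omega}\le d_p(\{\nu_k\}_{k\in S},\mathcal P^*)\le \frac{D_1(S,\nu)}b.$$

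*Proof.* Part (i) holds because $\psi$ is $\omega$-Lipschitz.

For (ii), each arm $l$ is weakly dominated by a Pareto arm $l^*$, which has gap zero. Replacing $l$ by $l^*$ cannot decrease $\psi(\nu_l-\nu_k)$ or $-\psi(\nu_k-\nu_l)$. Both maxima over $l$ are therefore attained at Pareto arms, and these lie in $A$. Taking $k=l^*$ shows that the coverage term of $D_2(A,\nu)$ is at most zero.

For (iii), no arm strictly dominates a Pareto vector, so $d_p=\max_{k\in S}\Delta^\times(\nu_k,\mathcal P^*)$. The vector $\nu_k+\Delta_k\mathbf 1$ is not strictly dominated, which gives $\Delta^\times\le\log(1+\Delta_k/b)\le\Delta_k/b$. Conversely, an inflation with $\|\log\varepsilon\|=s$ moves $\nu_k$ by at most $e^s-1$. It escapes strict domination only if $\omega(e^s-1)\ge\Delta_k$. Since $\Delta_k\le\omega$, this forces $s\ge\Delta_k/(2\omega)$. ∎

## C Proof of Theorems 1 and 4

Write $\Delta_k(x)=\Delta_k(\mu(x))$. Let $\mathcal Z$ be the $\sigma$-field generated by all contexts and labels. It determines $\epsilon_{t,j}$, $e_t$ and $I_{t,j}$. The contexts and labels after any round are independent of the history through that round. Conditioning on $\mathcal Z$ therefore preserves both the uniform choice of arms and the noise condition.

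**Lemma 2 (Enough exploratory rounds).** If $\epsilon=\epsilon_{t,j}<\infty$, then $|I_{t,j}|\ge8Kn_j(\epsilon)$.

*Proof.* Start with $t_j=t$. Suppose that round $t_i$ is ready at $(i,\epsilon)$ and that some $s\in U_{t_i,i}(\epsilon)$ has $e_s\le\epsilon$. Round $s$ is ready at $(J_s+1,e_s)$, and $J_s\ge i$, so it is ready at $(i+1,\epsilon)$. Set $t_{i+1}=s$ and continue.

The times strictly decrease, so the process stops at some $i\ge j$. Then every $s\in U_{t_i,i}(\epsilon)$ has $e_s>\epsilon$, $J_s\ge j$ and
$$\|X_s-X_t\|\le\epsilon^{1/\beta}\sum_{l=j}^il^{-2}\le2\epsilon^{1/\beta}.$$
Hence $I_{t,j}$ contains $U_{t_i,i}(\epsilon)$, which has at least $8Kn_i(\epsilon)\ge8Kn_j(\epsilon)$ elements. ∎

**Definition 3 (Good events).** A live layer $j$ is *valid* in round $t$ if, with $\epsilon=\epsilon_{t,j}$:

- (V1) $A_{t,j}$ contains every arm with $\Delta_k(X_t)\le10a\epsilon$;
- (V2) $\omega\|\hat\mu_k^{t,j}-\mu_k(X_t)\|\le a\epsilon$ for all $k\in A_{t,j}$.

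Layers that are not live count as valid. Round $t$ is *inclusive* if $S_t$ contains every arm with $\Delta_k(X_t)\le6ae_t$.

**Lemma 3 (Loss under the good event).** Let $j>J_t$, and suppose that all layers $j'\ge j$ are valid in round $t$. Then $D_2(S_t,\mu(X_t))\le14a\epsilon_{t,j}$. If $j=J_t+1$, the round is also inclusive.

*Proof.* If layer $j$ is not live, the bound is vacuous, and $j=J_t+1$ gives $S_t=[K]$. Suppose it is live.

By Lemma 1(i) and (ii), the gaps and values of $D_2$ computed in a valid live layer $j'$ are within $2a\epsilon_{t,j'}$ of the true ones. Hence
$$\{k:\Delta_k(X_t)\le6a\epsilon_{t,j}\}\subseteq S_{t,j}\subseteq\{k:\Delta_k(X_t)\le10a\epsilon_{t,j}\}. \tag{3}$$
Lemma 1(ii) then gives $D_2(S_{t,j},\mu(X_t))\le10a\epsilon_{t,j}$.

Consider a live layer $j'\ge j$. Since $\epsilon_{t,j'}\ge\epsilon_{t,j}$, condition (V1) gives $S_{t,j}\subseteq A_{t,j'}$, and $D_2(S_{t,j},\hat\mu^{t,j'})\le12a\epsilon_{t,j'}$. So $S_{t,j}$ passes all these layers, and the index selected in step 4 is at most $j$.

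It follows that $S_t$ passes layer $j$, so its true loss is at most $14a\epsilon_{t,j}$. If $j=J_t+1$, the selected index equals $j$, and (3) shows that the round is inclusive. ∎

**Lemma 4 (Concentration).** For all $t$ and $j$,
$$\mathbb P(\text{layer }j\text{ is invalid in round }t\mid\mathcal Z)\le4^{-j}.$$

*Proof.* Condition on $\mathcal Z$ and use induction on $t$. No layer is live in round 1. For a live layer, abbreviate $\epsilon=\epsilon_{t,j}$, $n=n_j(\epsilon)$ and $I=I_{t,j}$. We exclude three events.

*Earlier errors.* Each $s\in I$ has $J_s\ge j$. By Lemma 3 and the induction hypothesis, it fails to be inclusive with probability at most $\sum_{i>j}4^{-i}=4^{-j}/3$. By Markov's inequality, the probability that more than half of the rounds in $I$ fail to be inclusive is at most $\frac23 4^{-j}$.

*Arm counts.* Let $p_{s,k}=\mathbb 1\{k\in S_s\}/|S_s|$. Iterated conditioning gives
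$$\mathbb E\exp\sum_{s\in I}\Big(\tfrac12p_{s,k}-\mathbb 1\{k_s=k\}\Big)\le1.$$
So the probability that some arm has $\sum_{s\in I}p_{s,k}\ge4n$ but fewer than $n$ plays in $I$ is at most $Ke^{-n}$.

*Noise.* Fix an arm $k$ and a coordinate $m$. Let $\xi_s$ indicate that $s$ is one of the first $n$ plays of $k$ in $I$. It is determined before $\eta_s$ is drawn, and $\sum_s\xi_s\le n$. The exponential supermartingale gives
$$\mathbb E\exp\Big(\lambda\sum_s\xi_s\eta_s^{(m)}\Big)\le e^{\lambda^2\sigma^2n/2}.$$
So the probability that $|\sum_s\xi_s\eta^{(m)}_s|>n\sigma\epsilon$ for some $k,m$ is at most $2KMe^{-n\epsilon^2/2}$.

The last two probabilities sum to at most $3(KM)^{1-7j}\le3\cdot64^{-j}\le\frac134^{-j}$. It remains to check validity outside the three events.

For $s\in I$, Assumption 1 gives $\|\mu_k(X_s)-\mu_k(X_t)\|\le2C_\beta\epsilon$. Together with the noise bound, this proves (V2).

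Now let $\Delta_k(X_t)\le10a\epsilon$ and $s\in I$. The accuracies are dyadic, so $e_s\ge2\epsilon$. Lemma 1(i) gives $\Delta_k(X_s)\le12a\epsilon\le6ae_s$. Thus $k\in S_s$ in every inclusive round of $I$. By Lemma 2,
$$\sum_{s\in I}p_{s,k}\ge\frac{|I|}{2K}\ge4n.$$
Hence $k\in A_{t,j}$, which proves (V1). ∎

**Proof of Proposition 1.** Given $X_t=x$, the count $|U_{t,j}(\epsilon)|$ is a sum of independent Bernoulli variables. Since $n_j(\epsilon)\le16j\Lambda/\epsilon^2$, condition (1) shows that its mean is at least
$$2^{-j}\big(300j2^j\kappa/\epsilon^2-1\big)\ge256j\kappa/\epsilon^2\ge16Kn_j(\epsilon).$$
Chernoff's inequality gives $\mathbb P(\epsilon_{t,j}>\epsilon\mid X_t=x)\le e^{-32j\kappa}\le4^{-j}$.

Also $\mathbb P(J_t\ge j)=2^{-j}$. By Lemma 4, some layer $j'\ge j$ is invalid with probability at most $\frac434^{-j}$. These three probabilities total at most $3\cdot2^{-j}$, and outside the corresponding events Lemma 3 applies. ∎

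**Integration over contexts.** Let $G_{t,j}(\epsilon)$ be the set of $x$ at which (1) fails. Each $x$ lies in $G_{t,j}(\epsilon)$ for some least $j$. Apply Proposition 1 at $j-1$, or the trivial bound if $j=1$, to obtain
$$\mathbb P\big(D_2(S_t,\mu(x))>14a\epsilon\mid X_t=x\big)\le6\sum_{j\ge1}2^{-j}\,\mathbb 1\{x\in G_{t,j}(\epsilon)\}.$$
Since $D_\ell\le\omega\le a$, a positive loss lies in $(14a\epsilon,28a\epsilon]$ for some $\epsilon\in\mathcal E$. On that event, $D_2>14a\epsilon$ and $g_\ell(X_t)\le28a\epsilon$. The margin condition for $P_t$ now yields
$$\mathbb E\,D_\ell(S_t,\mu(X_t))\lesssim\sum_{j\ge1}2^{-j}\sum_{\epsilon\in\mathcal E}\epsilon\min\big\{\epsilon^\alpha,\,P_t(G_{t,j}(\epsilon))\big\}. \tag{4}$$

**Proof of Theorem 4.** Fix $h>0$. Put $\theta=\frac{1+\alpha}{2+\alpha}<1$ and $W_j=300j2^j\kappa\rho_h(\bar P_t,P_t)/t$.

In the inner sum of (4), the terms with $\epsilon\le j^2h^\beta$ contribute at most $2(j^2h^\beta)^{1+\alpha}$. For the other terms, the radius in (1) is at least $h$. Markov's inequality applied to $1/N_t(B(x,h))$ then gives $P_t(G_{t,j}(\epsilon))\le W_j/\epsilon^2$. Splitting the sum at $\epsilon=W_j^{1/(2+\alpha)}$ shows that
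$$\sum_{\epsilon\in\mathcal E}\epsilon\min\{\epsilon^\alpha,W_j/\epsilon^2\}\le4W_j^\theta.$$
Both $\sum_j2^{-j}j^{2(1+\alpha)}$ and $\sum_j2^{-j}(j2^j)^\theta$ converge, which proves the theorem. ∎

**Proof of Theorem 1.** For $t=t_p+s$ with $1\le s\le\tau$,
$$N_t=t_pP+sQ\ge(s/\tau)N_T. \tag{5}$$
Thus $\rho_h(\bar P_t,Q)/t\le(\tau/s)\rho_h(\bar P,Q)/T$. Sum Theorem 4 over $s$, using $\sum_{s\le\tau}(\tau/s)^\theta\le\tau/(1-\theta)$. Inequality (2) follows from $N_T\ge t_pP$ and $N_T\ge\tau Q$. ∎

## D Upper bounds in Theorems 2 and 3

**Theorem 2(a).** Partitioning $\mathcal X$ into cubes of side at most $h$ gives $\rho_h(Q,Q)\le(2/h)^d$ for $h\le1$. If $H(\kappa)<1$, take $h=H(\kappa)$ in Theorem 1. By (2), $\kappa\rho_h(\bar P,Q)/T\lesssim h^{\beta(2+\alpha)}$, as required. If $H(\kappa)=1$, use $D_\ell\le\omega$. ∎

**Theorem 2(c).** Let $t=t_p+s$, and let $(n,q)$ be either $(t_p,\gamma)$ or $(s,d)$. On the support of $Q$ we have $N_t(B(x,h))\ge nh^q/C_\gamma$. So $Q(G_{t,j}(\epsilon))=0$ unless
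$$\epsilon^{2+q/\beta}<300C_\gamma j^{1+2q}2^j\kappa/n.$$
The inner sum in (4) is therefore $\lesssim(j^{1+2q}2^j\kappa/n)^{\beta(1+\alpha)/(2\beta+q)}$. The exponent is less than one. Summing over $j$ and $s$ gives the two bounds. ∎

**Theorem 3(a).** Let $t=t_p+s$ and $\lambda=j^2(300j2^j\Lambda\tau/s)^{1/2}$. For $u=\epsilon/\lambda$ we have $u^{1/\beta}\le\epsilon^{1/\beta}/j^2$. By (5), each $x\in G_{t,j}(\epsilon)$ satisfies $u^2N_T(B(x,u^{1/\beta}))<K$, and hence $r(x)^\beta\ge\epsilon/\lambda$.

Comparing each term below with the integral defining $\Phi$ over $[\epsilon/(2\lambda),\epsilon/\lambda]$ gives
$$\sum_{\epsilon\in\mathcal E}\epsilon\min\{\epsilon^\alpha,Q(r^\beta\ge\epsilon/\lambda)\}\le(2\lambda)^{1+\alpha}\Phi.$$
Insert this in (4). Since $(1+\alpha)/2<1$, the sum over $j$ converges and the sum over $s$ is of order $\tau$. ∎

## E Lower bounds

Put $c=\min\{1,\sigma,C_\beta\}/16$ and $z=(1,\ldots,1)\in\mathcal X$. Take finitely many disjoint open balls $V_i=\{x\in\mathcal X:\|x-x_i\|<h_i\}$ with $h_i\le1$, and define
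$$f_i(x)=c\,(h_i-\|x-x_i\|)_+^\beta,\qquad f=\sum_if_i.$$
Each $f_i$ has Hölder constant $c$. Since the balls are disjoint, any combination of the $f_i$ with coefficients in $[-1,1]$ has Hölder constant at most $2c$.

**Lemma 5.** Suppose that $h_i^{2\beta}N_T(V_i)\le2\kappa'$ for all $i$, in one of the following cases.

- (A) $\kappa'=K$ and $\ell\in\{1,2\}$.
- (B) $\kappa'=K\log K$, $\ell=2$, $\mathcal C=\mathbb R_+^M$, $M\ge2$, $K\ge16$, $V_i\subseteq[0,\frac12]^d$ and $h_i^\beta\le1/K$.
- (C) $\kappa'=K\log M$, $\ell=2$, $\mathcal C=\mathbb R_+^M$ and $M\ge16$.

Then every policy has $\mathcal R_\ell(T)\ge\frac\tau8\int f\,dQ$ on some instance with Gaussian noise that satisfies Assumption 1. In this instance, $g_\ell\ge f$ on the balls. In (A) and (C) all arms have equal means outside the balls, and in (B) they have equal means at $z$.

*Proof.* We give each ball an independent random parameter $v_i$. At each $x\in V_i$ there will be a correct set, determined by $v_i$, with zero loss, and every other set will have loss at least $f(x)$.

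Fix a round $t>t_p$, a context $X_t=x\in V_i$, and the parameters of the other balls. It suffices to show that $S_t$ is incorrect with probability at least $1/8$, averaged over $v_i$. Write $\mathbb P_v$ for the law of the history and $S_t$ when $v_i=v$. Let $T_k$ count the plays of arm $k$ in $V_i$ before round $t$. For every $v$, we have $\sum_k\mathbb E_vT_k\le N_T(V_i)$.

*Case (A).* Let $v_i$ be uniform on $[K]$. Set $\mu_k=(\frac12+f\,\mathbb 1\{k=v_i\})\mathbf 1$ on $V_i$, and $\mu_k=\frac12\mathbf 1$ outside the balls. The noise is $\xi\mathbf 1$ with $\xi\sim N(0,\sigma^2)$. The correct set is $\{v_i\}$.

Let $\mathbb P_0$ be the law with no bump in $V_i$. The chain rule for relative entropy gives
$$\frac1K\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\frac{c^2h_i^{2\beta}N_T(V_i)}{2\sigma^2K}\le\frac1{256}.$$
By Pinsker's inequality, the average success probability is at most $1/K+1/16<7/8$.

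*Case (B).* Form $n=\lfloor K/2\rfloor$ pairs of arms $(p,0),(p,1)$. If $K$ is odd, the last arm duplicates $(1,0)$ and is identified with it. Let $v_i$ be uniform on $\{0,1\}^n$, use the noise of (A), and set
$$\mu_{(p,b)}(x)=\Big(\tfrac12+\sum_if_i(x)\,\mathbb 1\{b=v_{i,p}\}\Big)\mathbf 1+\frac{2cp}K\min\{1,2\|x-z\|\}\,(1,-1,0,\ldots,0).$$
The Hölder constant is at most $4c$. On $V_i$ the minimum equals one and $f\le c/K$. Hence arms $k,l$ from different pairs satisfy $\psi(\mu_k-\mu_l)\le-f$. The correct set consists of the better arm of each pair. Including a worse arm or omitting a better one costs at least $f$.

Let $E_v$ be the event that $S_t$ is correct for $v$, and let $v^p$ be $v$ with bit $p$ flipped. The events $E_v$ are disjoint, so
$$\operatorname{avg}_{v,p}\mathbb P_{v^p}(E_v)=\operatorname{avg}_{v,p}\mathbb P_v(E_{v^p})\le1/n.$$
Since $K\le3n$ and $K\le n^2$,
$$\operatorname{avg}_{v,p}\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^p})\le\frac{c^2K\log K}{\sigma^2n}\le\frac6{256}\log n.$$
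Let $\bar p=\operatorname{avg}_v\mathbb P_v(E_v)$. Bernoulli relative entropy satisfies $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. Data processing and joint convexity therefore give $\bar p\log n-\log2\le\frac6{256}\log n$. As $n\ge8$, we get $\bar p<1/2$.

*Case (C).* Use independent $N(0,\sigma^2)$ noise coordinates, and let all means equal $\frac12\mathbf 1$ outside the balls.

- With probability $1/2$, take $v_i=0$. On $V_i$, set $\mu_K=\frac12\mathbf 1$ and $\mu_k=(\frac12-f)\mathbf 1$ for $k<K$. The correct set is $\{K\}$.
- Otherwise, take $v_i=(k,m)$ uniform on $[K-1]\times[M]$. Use the same means, except that coordinate $m$ of arm $k$ is $\frac12+f$. The correct set is $\{k,K\}$.

Put $n_0=8N_T(V_i)/(K-1)$. Markov's inequality gives $\operatorname{avg}_k\mathbb P_0(T_k>n_0)\le1/8$.

Let $L_{k,m}$ be the likelihood ratio of $\mathbb P_{(k,m)}$ to $\mathbb P_0$, computed from the first $\min\{T_k,\lfloor n_0\rfloor\}$ plays of $k$ in $V_i$. Iterated conditioning and independence of the coordinates give $\mathbb E_0L_{k,m}=1$ and $\mathbb E_0L_{k,m}L_{k,m'}=1$ for $m\ne m'$. They also give
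$$\mathbb E_0L_{k,m}^2\le\exp\big(4c^2h_i^{2\beta}n_0/\sigma^2\big)\le\sqrt M.$$
Hence $\mathbb E_0|\operatorname{avg}_mL_{k,m}-1|\le M^{-1/4}\le\frac12$.

On $\{T_k\le n_0\}$, the variable $L_{k,m}$ is the full likelihood ratio. For $E=\{S_t=\{K\}\}$ we therefore have
$$\operatorname{avg}_{k,m}\mathbb P_{(k,m)}(E)\ge\mathbb P_0(E)-\tfrac18-\tfrac12.$$
The error probability is at least $\frac12(1-\mathbb P_0(E))+\frac12(\mathbb P_0(E)-\frac58)=\frac3{16}$. ∎

### E.1 Proof of Theorem 2(b)

Let $\kappa'$ be one of the values in Lemma 5. Put $H=H(\kappa')$, $n=\lceil1/H\rceil$ and $h_0=1/(4n)\in[H/8,H/4]$. Divide $[0,\frac12]^d$ into $n^d$ equal cubes with centers $x_i$. Their interiors $V_i$ are open balls of radius $h_0$. Let $q=(ch_0^\beta)^\alpha$.

- The target $Q$ puts mass $qn^{-d}$ on each $x_i$ and the remainder on $z$.
- The source $P$ puts mass $qh_0^\gamma/3$ on each $x_i$, mass $n^{-d}/3$ on each corner $x_i+h_0\mathbf 1$, and the remainder on $z$. This remainder is at least $1/3$ because $\gamma\ge d$.

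For $h<h_0$, the atom at $x_i$ gives $P(B(x_i,h))\ge qh^\gamma/3$. For $h_0\le h\le1$, the ball contains at least $\min\{n,\lfloor2nh+\frac12\rfloor\}^d\ge(nh)^d$ corners, so the same inequality holds. Thus
$$\rho_h(P,Q)\le3h^{-\gamma}+3\le6h^{-\gamma}.$$

No corner lies in any $V_i$, so
$$h_0^{2\beta}N_T(V_i)\le H^{\beta(2+\alpha)}(t_pH^\gamma+\tau H^d)\le2\kappa'.$$
The instances of Lemma 5 have $g_\ell(x_i)\ge ch_0^\beta$ and $g_\ell(z)=\infty$. Hence $Q(g_\ell\le u)\le q\,\mathbb 1\{u\ge ch_0^\beta\}\le u^\alpha$, and Assumption 2 holds. The lemma gives
$$\mathcal R_\ell(T)\ge\tfrac\tau8(ch_0^\beta)^{1+\alpha}\gtrsim\tau H(\kappa')^{\beta(1+\alpha)}.$$

Case (A) proves the first claim. It also proves the second when $\max\{K,M\}<16$, since then $K\ge\kappa/6$. Otherwise use (B) if $K\ge M$ and (C) if $M>K$. In both cases $\kappa/2\le\kappa'\le\kappa$, so $H(\kappa')\asymp H(\kappa)$ and $h_0^\beta\le H(\kappa)^\beta\le1/K$. ∎

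### E.2 Proof of Theorem 3(b)

The function $r$ is bounded away from zero. It is also 1-Lipschitz, because $B(x,h)\subseteq B(y,h+\|x-y\|)$.

*A packing.* Given a Borel set $E$, let $d\zeta=\mathbb 1_E\,r^\beta dQ$. Among the points of $E$ not yet deleted, choose $x_i$ so that $\zeta(B(x_i,r(x_i)/4))$ is at least half its supremum over those points. Then delete every remaining $y\in E$ with
$$\|y-x_i\|<\tfrac12\big(r(y)+r(x_i)\big).$$
The chosen points are uniformly separated, so this exhausts $E$ in finitely many steps. The open balls $V_i$ of radii $h_i=r(x_i)/2$ are disjoint. By the definition of $r$, they satisfy $h_i^{2\beta}N_T(V_i)<K$.

By the Lipschitz property, a point $y$ deleted at step $i$ has $r(x_i)/3<r(y)<3r(x_i)$, and hence $\|y-x_i\|<2r(x_i)$. Cut the cube $B(x_i,2r(x_i))$ into $48^d$ cubes of side $r(x_i)/12$. Any of these that contains such a $y$ lies in $B(y,r(y)/4)$. So step $i$ deletes $\zeta$-mass at most $2\cdot48^d\,\zeta(B(x_i,h_i/2))$. Since $r\le3h_i$ on the last ball,
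$$\int_Er^\beta dQ\lesssim\sum_ih_i^\beta\,Q\big(E\cap B(x_i,h_i/2)\big). \tag{6}$$

*The case $\alpha=0$.* Take $E=\mathcal X$. Since $f\ge c(h_i/2)^\beta$ on $B(x_i,h_i/2)$, inequality (6) gives $\int f\,dQ\gtrsim\Phi$. Now apply Lemma 5(A).

*The case $0<\alpha<1$.* Let $u_*$ be the largest $u\in(0,1]$ with $Q(r^\beta\ge u)\ge u^\alpha$. Then $Q(r^\beta>u_*)\le u_*^\alpha$. Since $Q$ has no atoms, there is a set $E$ with
$$\{r^\beta>u_*\}\subseteq E\subseteq\{r^\beta\ge u_*\},\qquad Q(E)=u_*^\alpha.$$
It satisfies
$$\Phi\le u_*^{1+\alpha}+\int_{u_*}^1Q(r^\beta\ge u)\,du=\int_Er^\beta dQ.$$

Construct the packing for this $E$ and order its balls by decreasing radius. Keep the shortest initial segment whose $Q$-mass is at least $u_*^\alpha$, or all the balls if there is none. Define $f$ from the kept balls.

The mass of $E$ in the discarded balls is at most the mass of $E^c$ in the kept balls, whose radii are at least as large. The density bounds and (6) therefore give
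$$\int f\,dQ\gtrsim\sum_{\text{kept}}h_i^\beta Q(V_i)\ge\sum_{\text{all}}h_i^\beta Q(E\cap V_i)\gtrsim\Phi.$$

It remains to check the margin. Let $\underline h$ be the smallest kept radius. Since $u_*\le(2\underline h)^\beta$ and $\alpha\beta\le d$, the kept balls have total mass at most $u_*^\alpha+C_Q(2\underline h)^d\lesssim\underline h^{\alpha\beta}$.

Within $V_i$, the set $\{0<f\le cw^\beta\}$ is a shell of width $w$, whose mass is $\lesssim\min\{1,w/h_i\}\,Q(V_i)$. Hence
$$Q(g_\ell\le cw^\beta)\lesssim\min\{1,w/\underline h\}\,\underline h^{\alpha\beta}\le w^{\alpha\beta},$$
with a constant depending only on $d$ and $C_Q$. Assumption 2 thus holds for large enough $C_\alpha$, and Lemma 5(A) completes the proof. ∎

### E.3 Proof of the claim in Remark 4.1

Divide $[0,1]$ into $n=\lceil T^{1/3}\rceil$ equal intervals, and take their interiors as the $V_i$. Then $h_i^2N_T(V_i)=T/(4n^3)\le1$ and $\int f\,dQ=c/(4n)$. Lemma 5(A) gives $\mathcal R_1(T)\gtrsim T^{2/3}$.

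Add the known function $4cx$ to both arms. This changes neither the gaps nor the information available to the policy. The means now lie in $[\frac12,1]$ and are $6c$-Lipschitz. The best mean $\mu^*(x)=\frac12+f(x)+4cx$ increases with slope at least $2c$. The fronts at $x$ and $x'$ are therefore at $d_p$-distance
$$|\log\mu^*(x)-\log\mu^*(x')|\ge2c\,|x-x'|.$$
So, for each $x'$, the contexts whose front is within $u$ of the front at $x'$ have $Q$-mass at most $u/c$. This is the margin condition of Shukla and Kumar with exponent one. By Lemma 1(iii), the cumulative $d_p$-regret of the announced sets is $\Omega(T^{2/3})$. ∎
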